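# A Short Convergence Proof for Splitting Algorithms under Pair Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le, Mazgouri and Théra recently extended the forward–backward and Tseng algorithms to operators that are monotone only when paired with an auxiliary mapping $v$. We give a short, self-contained proof of their convergence theorem for the generalized Tseng algorithm, under the original hypotheses. The sequence $(v(x_k))$ is Fejér monotone with respect to its own weak cluster points, so its weak convergence requires no maximality, no closed graph, and no continuity or invertibility of $v$. The argument also avoids an incorrect step in the original proof. Their forward–backward theorems follow from squaring one equation.

**Keywords:** Pair monotonicity, Tseng algorithm, forward–backward algorithm, Fejér monotonicity.

**Mathematics Subject Classification (MSC 2020):** 47H05, 47J25, 49J53.

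## 1. Introduction

This note concerns two splitting methods for the inclusion
$$0\in A(x)+B(x),\tag{1}$$
posed in a real Hilbert space $\mathcal H$, with $A:\mathcal H\to\mathcal H$ and $B:\mathcal H\rightrightarrows\mathcal H$. For monotone operators, the forward–backward method and Tseng's modification of it are classical [2, 16].

Adly, Cojocaru and Le [1] replaced the monotonicity of an operator $F$ by that of a pair $(F,v)$. Proximal methods under this condition, built on the warped resolvents of [4], were studied in [9, 10]. Le, Mazgouri and Théra [11] then treated the sum (1). Their main theorem [11, Theorem 3.4], the only one that assumes neither strong monotonicity nor cocoercivity, concerns a generalized Tseng algorithm.

The delicate part of that theorem is the weak convergence of the iterates $(x_k)$ to a point of the solution set $S$. Earlier work offers three routes to it.

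- The proof in [11] applies Opial's lemma to $(x_k)$, after inferring the convergence of $\|x_k-x^*\|$ from that of $\|v(x_k)-v(x^*)\|$. This inference fails even when $v$ is an isomorphism (Example 4.1).
- The proofs of [9, Theorem 4.2] and [10, Theorem 4.3] for proximal methods apply Opial's lemma to $(v(x_k))$ and $v(S)$. Each cluster point is pulled back by $v^{-1}$, identified through the closed graph, and pushed forward again. This requires the cluster points to lie in $\operatorname{ran}v$, which is not assumed closed in [11].
- One can extend $(A+B)\circ v^{-1}$ to a maximally monotone operator by Zorn's lemma, and then invoke the convergence theorem for the hybrid proximal extragradient method of Solodov and Svaiter [15].

Our simplification is to prove convergence without first identifying the cluster points as zeros of any operator. Monotonicity *between two iterates* already shows that the descent inequality holds at every weak cluster point of $(v(x_k))$, so there is only one such point. The only outside facts needed are that bounded sequences have weakly convergent subsequences and that bounded linear operators preserve weak convergence. A few more lines remove the closed-graph hypothesis from the weak convergence statement when $v$ is continuous. We also derive [11, Theorems 3.1–3.3] without the resolvent estimates imported there from [9].

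Several ingredients are borrowed. The variable $v(x)$ is used in [1, 9]. For $v=\mathrm{Id}$, relations (4) and (5) below are Solodov and Svaiter's analysis of Tseng's method [15, 16], and (5) at solutions also appears in [11]. Half-spaces like those defining our set $Z$ are standard [5]. Passing to the limit in a monotonicity inequality is Minty's device [13], and the comparison of two cluster points is Opial's argument [14]. Reasoning about the sequence rather than the operator is in the spirit of [6].

Section 2 fixes the terminology and Section 3 contains the proofs. Two examples follow in Section 4, and Section 5 sums up.

## 2. Preliminaries

Let $F:\mathcal H\rightrightarrows\mathcal H$, $A,v:\mathcal H\to\mathcal H$ and $\alpha,L>0$.

**Definition 2.1.** The pair $(F,v)$ is *monotone* if
$$\langle \xi-\eta,\,v(x)-v(y)\rangle\ge0\quad\text{whenever }\xi\in F(x),\ \eta\in F(y).$$
It is *$\alpha$-strongly monotone* if the lower bound $0$ can be replaced by $\alpha\|x-y\|^2$.

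**Definition 2.2.** The pair $(A,v)$ is *$L$-Lipschitz continuous* if $\|Ax-Ay\|\le L\|v(x)-v(y)\|$ for all $x,y$. It is *$\alpha$-cocoercive* if $\langle Ax-Ay,v(x)-v(y)\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

**Definition 2.3** ([8]). The mapping $F$ is *R-continuous at $0$* if there are $\sigma>0$ and a nondecreasing $\rho:\mathbb R_+\to\mathbb R_+$, with $\lim_{t\downarrow0}\rho(t)=\rho(0)=0$, such that
$$F(x)\subset F(0)+\rho(\|x\|)\mathbb B\quad\text{for }\|x\|<\sigma.$$
Here $\mathbb B$ is the closed unit ball.

**Definition 2.4.** The graph of $F$ is *sequentially weak-to-strong closed* if $x_k\rightharpoonup x$, $\xi_k\to\xi$ and $\xi_k\in F(x_k)$ imply $\xi\in F(x)$.

A weak cluster point is the weak limit of a subsequence. Linear convergence of $z_k$ to $z$ means that $\|z_k-z\|\le C\theta^k$ for some $C>0$ and $\theta\in(0,1)$. We shall use the identity
$$\|a-z\|^2-\|b-z\|^2=\|a-w\|^2-\|b-w\|^2+2\langle a-b,w-z\rangle,\tag{2}$$
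both sides of which equal $\|a\|^2-\|b\|^2-2\langle a-b,z\rangle$.

## 3. Main results

We fix $\gamma>0$ and $v:\mathcal H\to\mathcal H$, and suppose that $S:=(A+B)^{-1}(0)$ is nonempty. The assumptions and algorithms are those of [11]. Whenever a step allows several choices, any of them may be taken.

**Assumption 1.** Both $(A,v)$ and $(B,v)$ are monotone.

**Assumption 2.** $\operatorname{ran}(\gamma B+v)=\mathcal H$.

**Algorithm 1.** Given $x_0\in\mathcal H$, choose
$$x_{k+1}\in(\gamma B+v)^{-1}\big(v(x_k)-\gamma Ax_k\big),\qquad k\ge0.$$

The next statement contains [11, Theorems 3.1–3.3]. Part (a) drops the hypothesis made there on $v^{-1}$, and part (b) doubles the stepsize bound.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $(x_k)$ be generated by Algorithm 1 and let $x^*\in S$.*

*(a) If $(A,v)$ is $\alpha$-strongly monotone, $A$ is $L$-Lipschitz and $\gamma<2\alpha/L^2$, then $S=\{x^*\}$ and $x_k\to x^*$. If $v$ is also Lipschitz, then $v(x_k)\to v(x^*)$ and $x_k\to x^*$, both linearly.*

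*(b) If $(B,v)$ is $\alpha$-strongly monotone, $(A,v)$ is $L$-Lipschitz, $v$ is $L_v$-Lipschitz and $\gamma<2\alpha/(LL_v)^2$, then $v(x_k)\to v(x^*)$ linearly.*

*(c) If $(A,v)$ is $\alpha$-cocoercive and $\gamma<2\alpha$, then $Ax_k\to Ax^*$. If $A^{-1}$ is also single-valued and continuous, then $x_k\to x^*$.*

*(d) If $(v,A)$ is $\alpha$-cocoercive, $(A,v)$ is $L$-Lipschitz and $\gamma<2\alpha/L^2$, then $v(x_k)\to v(x^*)$ linearly. If $v^{-1}$ is also single-valued and Lipschitz, then $x_k\to x^*$ linearly.*

*Proof.* Put $e_k=v(x_k)-v(x^*)$ and $a_k=Ax_k-Ax^*$. Since $-Ax^*\in B(x^*)$, the algorithm gives
$$e_{k+1}+\gamma b_k=e_k-\gamma a_k\quad\text{for some } b_k\in B(x_{k+1})-B(x^*).$$
Squaring and discarding $\gamma^2\|b_k\|^2$ yields
$$\|e_{k+1}\|^2+2\gamma\langle b_k,e_{k+1}\rangle\le\|e_k\|^2-\delta_k,\qquad \delta_k:=2\gamma\langle a_k,e_k\rangle-\gamma^2\|a_k\|^2,\tag{3}$$
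where $\langle b_k,e_{k+1}\rangle\ge0$ by Assumption 1. Hence $\delta_k\to0$ if all $\delta_k$ are nonnegative, and $e_k\to0$ linearly if $\delta_k\ge c\|e_k\|^2$ for a fixed $c>0$. In (a) and (d), put $\beta=\gamma(2\alpha-\gamma L^2)>0$.

(a) We have $\delta_k\ge\beta\|x_k-x^*\|^2$, so $x_k\to x^*$. As $x^*\in S$ was arbitrary, $S$ is a singleton. If $v$ is $L_v$-Lipschitz, then $\delta_k\ge\beta L_v^{-2}\|e_k\|^2$. The linear rate passes to $(x_k)$ because $\alpha\|x_k-x^*\|^2\le\langle a_k,e_k\rangle\le L\|x_k-x^*\|\|e_k\|$.

(b) Inequality (3) gives $(1+2\gamma\alpha L_v^{-2})\|e_{k+1}\|^2\le(1+\gamma^2L^2)\|e_k\|^2$, and $\gamma^2L^2<2\gamma\alpha L_v^{-2}$.

(c) We have $\delta_k\ge\gamma(2\alpha-\gamma)\|a_k\|^2$, so $a_k\to0$. For the second claim, apply $A^{-1}$.

(d) We have $\delta_k\ge\beta\|e_k\|^2$. For the second claim, apply $v^{-1}$. ∎

We turn to the generalized Tseng algorithm.

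**Assumption 3.** $v$ is linear, not necessarily continuous, and $\operatorname{ran}A\subset\operatorname{ran}v\subset\operatorname{ran}(\gamma B+v)$.

**Algorithm 2.** Given $x_0\in\mathcal H$, choose for $k\ge0$
$$\begin{cases}y_k\in(\gamma B+v)^{-1}\big(v(x_k)-\gamma Ax_k\big),\\ x_{k+1}\in y_k+\gamma v^{-1}(Ax_k-Ay_k).\end{cases}$$

Both choices are possible under Assumption 3, since $\operatorname{ran}v$ is a subspace containing $\operatorname{ran}A$. The following is [11, Theorem 3.4], with the weak convergence in (i) added.

**Theorem 3.2.** *Under Assumptions 1 and 3, let $(A,v)$ be $L$-Lipschitz continuous, with $q:=\gamma L<1$. Any sequences generated by Algorithm 2 have the following properties.*

*(i) $\|v(y_k)-v(x_k)\|\to0$, and $(v(x_k))$ converges weakly.*

*(ii) Let the graph of $A+B$ be sequentially weak-to-strong closed. Then every weak cluster point of $(y_k)$ lies in $S$. If in addition $v^{-1}:\operatorname{ran}v\to\mathcal H$ is Lipschitz continuous, then $(x_k)$ converges weakly to a point of $S$.*

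*(iii) $d(y_k,S)\to0$ whenever $(A+B)^{-1}$ is R-continuous at $0$.*

*Proof.* Put $u_k=v(x_k)$, $w_k=v(y_k)$ and $r_k=u_k-u_{k+1}$. The algorithm gives $u_k-w_k\in\gamma Ax_k+\gamma B(y_k)$ and $u_{k+1}-w_k=\gamma(Ax_k-Ay_k)$. Therefore
$$r_k\in\gamma(A+B)(y_k),\qquad\|u_{k+1}-w_k\|\le q\|u_k-w_k\|.\tag{4}$$

(i) Since $(A+B,v)$ is monotone, the set
$$Z:=\{z\in\mathcal H:\ \langle r_k,w_k-z\rangle\ge0\ \text{ for all }k\}$$
contains $v(S)$, and so is nonempty. For $z\in Z$, (2) and (4) give
$$\|u_k-z\|^2-\|u_{k+1}-z\|^2\ \ge\ \|u_k-w_k\|^2-\|u_{k+1}-w_k\|^2\ \ge\ (1-q^2)\|u_k-w_k\|^2.\tag{5}$$
Thus $\|u_k-z\|$ converges, $(u_k)$ is bounded, and $\|r_k\|\le2\|u_k-w_k\|\to0$.

Let $p$ be a weak cluster point of $(u_k)$, hence of $(w_k)$. Monotonicity also gives
$$\langle r_k-r_j,\,w_k-w_j\rangle\ge0\quad\text{for all }j,k.$$
Fix $k$ and let $w_j\rightharpoonup p$ along a subsequence. Since $r_j\to0$ strongly, we obtain $p\in Z$.

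If $p'$ is another weak cluster point, then $\|u_k-p\|^2-\|u_k-p'\|^2$ therefore converges. This expression is a continuous affine function of $u_k$, so its limit equals both $-\|p-p'\|^2$ and $\|p-p'\|^2$. Hence $p=p'$, and the bounded sequences $(u_k)$ and $(w_k)$ converge weakly to $p$.

(ii) The first claim follows from $r_k/\gamma\in(A+B)(y_k)$ and $r_k\to0$. If the linear map $v^{-1}$ is Lipschitz, extend it to a bounded linear operator $T$ on $\mathcal H$, by continuity on $\overline{\operatorname{ran}v}$ and by zero on the orthogonal complement. Then $x_k=Tu_k$ and $y_k=Tw_k$ converge weakly to $Tp$, which lies in $S$ by the first claim.

(iii) Since $y_k\in(A+B)^{-1}(r_k/\gamma)$, for large $k$ we have $d(y_k,S)\le\rho(\|r_k\|/\gamma)\to0$. ∎

This proves [11, Theorem 3.4] in full. As a supplement, one further step of the algorithm, started at the limit, can replace the hypothesis on the graph.

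**Theorem 3.3.** *In the setting of Theorem 3.2, if $\operatorname{ran}v$ is closed, then the weak limit of $(v(x_k))$ lies in $v(S)$. In particular, if $v$ is continuous and $v^{-1}$ is Lipschitz, then $(x_k)$ converges weakly to a point of $S$, with no closedness assumption on the graph of $A+B$.*

*Proof.* A closed subspace is weakly closed, so $p=v(x)$ for some $x$. Perform one step of Algorithm 2 from $x$. By (4), it produces $y$, $w=v(y)$ and $r\in\gamma(A+B)(y)$ with $\|p-r-w\|\le q\|p-w\|$. Letting $k\to\infty$ in $\langle r-r_k,w-w_k\rangle\ge0$ gives $\langle r,w-p\rangle\ge0$. Hence
$$\|r\|^2+\|w-p\|^2\le\|r+w-p\|^2\le q^2\|w-p\|^2.$$
So $r=0$ and $w=p$, that is, $y\in S$ and $p=v(y)$.

If $v$ is continuous and $v^{-1}$ is Lipschitz, then $\operatorname{ran}v$ is complete, hence closed, and $x_k\rightharpoonup Tp=y$. ∎

**Remark 3.4.** Theorems 3.2 and 3.3 use Assumption 1 only through the monotonicity of $(A+B,v)$; compare [12] for $v=\mathrm{Id}$. In that case they give the weak convergence of Tseng's constant-step method without appealing to the maximal monotonicity of $A+B$, on which the proofs in [2, 12, 16] rely.

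## 4. Examples

Neither example is used in the proofs above. In both, $\mathcal H=\ell^2$, $A=0$, $\gamma=1$, $L=1/2$, and $B=M\circ v$ with $M$ maximally monotone. Assumption 1 then holds, and Algorithm 2 reads $v(x_{k+1})=(\mathrm{Id}+M)^{-1}v(x_k)$.

**Example 4.1** (the distance to a solution need not converge). By Güler's counterexample [7] (see also [3]), there is a proper lower semicontinuous convex function $\varphi$ on $\ell^2$ with a sequence $u_{k+1}=(\mathrm{Id}+\partial\varphi)^{-1}u_k$ that converges weakly, but not strongly, to a minimizer. Translate this minimizer to $0$ and take $M=\partial\varphi$. Then $\|u_k\|$ decreases to some $c>0$.

Since $u_k\rightharpoonup0$, we can choose inductively indices $k_1<k_2<\cdots$ and consecutive finite blocks of coordinates $I_1,I_2,\dots$ such that the part of $u_{k_j}$ outside $I_j$ has norm at most $1/j$. Let $v$ double the coordinates in the even-numbered blocks and fix the others.

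Then $v$ is an isomorphism, all hypotheses of Theorem 3.2(ii) hold, $0\in S$, and Algorithm 2 generates $x_k=v^{-1}(u_k)$. Yet $\|x_{k_j}\|$ tends to $c/2$ along even $j$ and to $c$ along odd $j$. Thus Opial's lemma does not apply to $(x_k)$ and $S$ in the given norm.

**Example 4.2** (for discontinuous $v$, the graph hypothesis is needed). Let $(\varepsilon_n)_{n\ge0}$ be the standard basis. Put $M\varepsilon_0=0$, $M\varepsilon_n=\varepsilon_n/n$ for $n\ge1$, and $h=\sum_{n\ge1}\varepsilon_n/n$. The vectors $\varepsilon_0$ and $h$ are linearly independent modulo $\operatorname{ran}M$. Hence some discontinuous linear functional $f$ vanishes on $\operatorname{ran}M$ and satisfies $f(\varepsilon_0)=f(h)=1$.

Take a bounded linear surjection $T:\ell^2\to\ell^2$ with kernel $\mathbb Rh$. It maps $\ker f$ bijectively onto $\ell^2$. Let $v$ be the inverse of this bijection, so that $v^{-1}$ is Lipschitz. Assumption 3 holds because $\mathrm{Id}+M$ is invertible and $f\circ(\mathrm{Id}+M)=f$. Also $S=\{0\}$, because $\ker M\cap\ker f=\{0\}$.

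Starting from $v(x_0)=\varepsilon_0-h$, we get $v(x_k)=\varepsilon_0-(\mathrm{Id}+M)^{-k}h\to\varepsilon_0$. Therefore $x_k\to T\varepsilon_0\notin S$.

## 5. Conclusion

The convergence theorem for the generalized Tseng algorithm rests on the two relations (4) and on monotonicity between iterates. These force $(v(x_k))$ to converge weakly and the residuals to vanish. The remaining hypotheses of [11] serve only to translate those two facts into statements about $(x_k)$ and $(y_k)$. When $v^{-1}$ is Lipschitz, the weak limit of $(x_k)$ solves (1) if either the graph of $A+B$ is sequentially weak-to-strong closed or $v$ is continuous. It may fail to do so when neither holds.
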